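# CHARACTERIZATION OF THE ANISOTROPIC MULTICOMMODITY NETWORKS WHICH ARE LIMITS OF FINITE NETWORKS

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Flows in a continuum were proposed by Iri [13] and by Taguchi and Iri [25] as a substitute for flows in a large finite network. In this paper we determine which continuous networks, carrying any number of commodities, actually are limits of finite networks. The answers for directed, undirected and plane undirected networks are all different.

We first recall how several commodities share a finite undirected network. If an arc $e$ has capacity $c_e$, the row vector $f(e)=(f_1(e),\dots,f_k(e))$ of the amounts passing through $e$ must satisfy $\sum_i|f_i(e)|\le c_e$. If $f$ and $g$ are feasible flows of one commodity, then $(f+g)/2$ and $(f-g)/2$ can be sent simultaneously. This device yields Hu's two-commodity theorem (see [23; Chap. 71]). More generally, let $f^t$ be finitely many feasible flows, of $k_t$ commodities each, and let $L_t$ be real $k_t\times k$ matrices such that

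$$\sum\nolimits_t|L_ty|_\infty\le|y|_\infty\qquad\text{for all }y\in R^k. \tag{1.1}$$

Then $\sum_tf^tL_t$ is a feasible flow of $k$ commodities. We call it a *superposition* of the $f^t$.

Now let $\Omega$ be a bounded Lipschitz domain in $R^n$, $n\ge2$, with terminals on its boundary. In the theory of Strang [24] and Nozawa [20], a flow is a divergence-free vector field $\sigma$. An anisotropic network is given in [20] by a constraint $\sigma(x)\in\Gamma_1(x)$, where $\Gamma_1(x)$ is a compact convex set containing $0$. For $k$ commodities one needs a constraint

$$(\sigma_1(x),\dots,\sigma_k(x))\in\Gamma_k(x).$$

We assume only that the sets $\Gamma_k(x)$ are compact and convex, and that commodities may be divided, merged or discarded. Such a sequence of sets will be called a *joint capacity*. Two examples are

$$\sum\nolimits_i|\sigma_i(x)|\le c(x) \tag{1.2}$$

and, for symmetric $\Gamma_1(x)$,

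$$\sum\nolimits_i\pm\sigma_i(x)\in\Gamma_1(x)\quad\text{for all choices of signs.} \tag{1.3}$$

Condition (1.3) says that the total traffic through each surface element does not exceed its cut capacity. In the isotropic case, (1.2) is studied in [7] and both conditions are studied by Headrick, Held and Herman [12]. These authors found that a theorem valid on graphs fails under (1.2), and they left open which constraint is the appropriate one.

We call a continuous network a *limit* of finite networks if their capacity per unit volume stays bounded and, for every $k$, their sets of feasible flows converge weakly to its set of feasible flows, together with the fluxes through the terminals. We call it *regular* if the sets $\Gamma_k(x)$ depend continuously on $x$ and $0$ is interior to $\Gamma_1(x)$. Our principal results are as follows.

(I) Every bounded measurable field of joint capacities is a limit of directed networks.

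(II) Such a field is a limit of undirected networks if and only if its feasible flows are closed under superposition. For a regular field this is a pointwise condition: (1.1) must imply $\sum_t\Gamma_{k_t}(x)L_t\subset\Gamma_k(x)$.

(III) If $n=2$ and the terminals are closed sets, a regular field is a limit of plane undirected networks if and only if it is given by (1.3).

It follows from (II) that the classical multicommodity max-flow min-cut theorems hold in every continuous network which admits superposition. Furthermore, consider the regular limits of undirected networks for which $\Gamma_1(x)$ is the unit ball. We show that the least possible value of the maximal total density $\sup\sum_i|\sigma_i(x)|$ is exactly Grothendieck's constant $K_G(n)$. In particular (1.2), with $c$ bounded, positive and continuous, is a limit of directed networks but not of undirected ones.

Limits of prescribed networks have been computed by Cerf and Théret [6] for one commodity, and by Baillon and Carlier [1], Hatchi [11] and Gladbach, Maas and Portinale [10] for traffic and minimum-cost problems. The inverse question has been treated for cut functionals, that is, for one commodity, by Kolmogorov and Boykov [16] and Braides and Kreutz [4], and for conduction by Camar-Eddine and Seppecher [5]. We know of no earlier characterization for several commodities. Symmetric joint capacities are essentially the dual multi-norms of Dales and Polyakov [8].

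Our method rests on the relation between inequalities valid on all graphs and contractive mappings. For graphs with fixed terminals this relation appears in Makarychev and Makarychev [19] and in [2], [3]. We let the mapping depend on the position in $\Omega$, and observe that its derivative is a superposition. The proof of (III) uses a cyclic monotonicity of distance functions which we take from Ivanov [14]. Discrete relatives of (III) are the theorems of Okamura and Seymour [21] and Schrijver [22].

Definitions are given in §2 and duality relations in §3. We prove (I) and (II) in §4, (III) in §5, and the consequences in §6. We consider only limits which are described by pointwise constraints, and we obtain no bound on the size of the approximating networks.

## 2. Joint capacities and spaces of flows

Throughout the paper, $\{A_a\}_{a\in T}$ is a nonempty finite family of disjoint nonempty Borel subsets of $\partial\Omega$, called terminals, and $A$ is their union.

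A *joint capacity* is a sequence $\Gamma=(\Gamma_k)_{k\ge1}$, where $\Gamma_k$ is a nonempty compact convex set of $n\times k$ matrices $W=(w_1,\dots,w_k)$, such that

(2.1) $WL\in\Gamma_l$ whenever $W\in\Gamma_k$ and $L$ is a $k\times l$ matrix with nonnegative entries and row sums at most $1$.

In particular $0\in\Gamma_k$. To treat both kinds of networks at once, we put, for $y\in R^k$,

$$\|y\|=|y|_\infty\ \text{ in the undirected case},\qquad \|y\|=\max(0,y_1,\dots,y_k)\ \text{ in the directed case},$$

and consider the following condition:

(2.2) $\sum_tW_tL_t\in\Gamma_k$ whenever $W_t\in\Gamma_{k_t}$ and $\sum_t\|L_ty\|\le\|y\|$ for all $y\in R^k$.

In the undirected case we call (2.2) the *superposition rule*. It includes convexity, (2.1) and the symmetry of $\Gamma_1$.

**Lemma 2.1.** *In the directed case every joint capacity satisfies* (2.2).

Proof. Taking for $y$ the negative of a coordinate vector, we see that the entries of $L_t$ are nonnegative. Let $r_t$ be the largest row sum of $L_t$. Taking $y=(1,\dots,1)$ we get $\sum_tr_t\le1$. Since $W_tL_t\in r_t\Gamma_k$ by (2.1), the assertion follows from convexity.

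Let $Z=-Z$ be a nonempty compact convex set in $R^n$ with support function $h_Z$. We set

$$Z_k^{\max}=\{W;\ Wy\in Z\text{ if }|y|_\infty\le1\}=\{W;\ \textstyle\sum_i|p\cdot w_i|\le h_Z(p)\text{ for all }p\in R^n\}.$$

This is (1.3). Clearly $Z^{\max}$ satisfies the superposition rule, and it contains every joint capacity with $\Gamma_1=Z$ which satisfies that rule.

By a *field* we mean a family of joint capacities $\Gamma(x)$, $x\in\Omega$, such that all $\Gamma_1(x)$ lie in one ball $B(0,\rho)$ and

$$\beta(x,P)=\max\{\operatorname{tr}(PW);\ W\in\Gamma_k(x)\}$$

is measurable in $x$ for each $k\times n$ matrix $P$. It is *regular* if each $\beta(\cdot,P)$ is continuous in $\Omega$ and $0$ is interior to each $\Gamma_1(x)$. Then $0$ is interior to $\Gamma_k(x)$, and $\Gamma_k(x)$ is continuous in the Hausdorff distance.

Let $\gamma$ be the trace operator, which maps $W^{1,1}(\Omega)$ onto $L^1(\partial\Omega)$. A bounded vector field $\sigma$ with $\operatorname{div}\sigma=0$ has a normal trace $\sigma\cdot\nu\in L^\infty(\partial\Omega)$, and Green's formula

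$$\int_\Omega\sigma\cdot\nabla u\,dx=\int_{\partial\Omega}\sigma\cdot\nu\,\gamma u\,dH_{n-1}$$

holds for $u\in W^{1,1}(\Omega)$ (see [20; §2]). We set

$$K_k=\{\sigma=(\sigma_1,\dots,\sigma_k)\in L^\infty(\Omega;R^{n\times k});\ \sigma(x)\in\Gamma_k(x)\text{ a.e.}\},$$

$$\mathcal F_k=\{\sigma\in K_k;\ \operatorname{div}\sigma_i=0\text{ in }\Omega\text{ and }\sigma_i\cdot\nu=0\text{ a.e. on }\partial\Omega-A\text{ for all }i\}.$$

The elements of $\mathcal F_k$ are the *feasible flows*. Both sets are convex and weak* compact. The flux $d_a(\sigma)=(\int_{A_a}\sigma_i\cdot\nu\,dH_{n-1})_i\in R^k$ is weak* continuous on $\mathcal F_k$. We write $\langle\sigma,\varphi\rangle=\int_\Omega\operatorname{tr}(\varphi\sigma)\,dx$.

**Lemma 2.2.** *Let $\Gamma$ be regular, $x_0\in\Omega$, $k\ge1$ and $0<\delta<1$. There is $r>0$ such that, for each $W\in\Gamma_k(x_0)$, some element of $\mathcal F_k$ equals $(1-\delta)W$ on $B(x_0,r)$.*

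Proof. Let $x_0=0$. Given $\varepsilon,r_0>0$, take a smooth function $\eta=\eta(|x|)$ with values in $[0,1]$ such that $\eta=1$ near $0$, $\eta=0$ for $|x|\ge r_0$ and $|x|\,|\eta'|\le\varepsilon$. The fields

$$\sigma_i=\eta w_i+\frac{|x|\eta'}{n-1}\Big(w_i-\frac{(w_i\cdot x)x}{|x|^2}\Big)$$

are divergence-free, and $\sigma=\eta W+O(\varepsilon)$. By regularity, $(1-\delta)\sigma\in\mathcal F_k$ if $\varepsilon$ and $r_0$ are small, independently of $W$.

A *network* $G$ is a finite graph whose nodes have positions in $\bar\Omega$. Each arc $e$ is a polygonal path in $\bar\Omega$ from a node $e^-$ to a node $e^+$ and has a capacity $c_e\ge0$. Some of the nodes situated in $A$ are designated as terminal nodes. Arcs may cross without communicating. For convenience we allow constant paths and distinct nodes in the same position; see Remark 4.4.

A *feasible flow* of $k$ commodities in $G$ assigns $f(e)\in R^k$ to each arc so that the net inflow vanishes at each nonterminal node and

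$$f(e)\cdot y\le c_e\|y\|\qquad\text{for all }y\in R^k.$$

This means $\sum_i|f_i(e)|\le c_e$, together with $f_i(e)\ge0$ in the directed case. We denote by $d_a(f)$ the net inflow into the terminal nodes in $A_a$. We define a matrix-valued measure $\sigma_f$ by

$$\langle\sigma_f,\varphi\rangle=\sum\nolimits_ef(e)\cdot\int_e\varphi,\qquad \int_e\varphi=\int_e\varphi\tau\,ds,$$

for $\varphi\in C(\bar\Omega;R^{k\times n})$, where $\tau$ is the unit tangent. We also set

$$m_G=\sum\nolimits_ec_e\,ds|_e,\qquad m_G^p=\sum\nolimits_ec_e|p\cdot\tau|\,ds|_e\quad(p\in R^n).$$

A field $\Gamma$ is the *limit* of networks $G_j$ if the following conditions hold, the last two for every $k$.

(2.3) There is $\Lambda>0$ such that $\limsup_jm_{G_j}(E)\le\Lambda|E|$ for each compact $E\subset\bar\Omega$, where $|E|$ is the volume.

(2.4) Every sequence of feasible flows $f_j$ in $G_j$, or in a subsequence of the $G_j$, has a subsequence along which $\sigma_{f_j}\to\sigma$ weakly* as measures and $d_a(f_j)\to d_a(\sigma)$ for all $a$, for some $\sigma\in\mathcal F_k$.

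(2.5) Every $\sigma\in\mathcal F_k$ is the limit, in this sense, of feasible flows $f_j$ in $G_j$.

## 3. Duality theorem

For $\varphi\in C(\bar\Omega;R^{k\times n})$ and $y=(y_a)\in(R^k)^T$ we consider the max-flow problems

$$M(\varphi,y)=\max_{\sigma\in\mathcal F_k}\Big\{\langle\sigma,\varphi\rangle+\sum_ay_a\cdot d_a(\sigma)\Big\},\qquad M_G(\varphi,y)=\max_f\Big\{\langle\sigma_f,\varphi\rangle+\sum_ay_a\cdot d_a(f)\Big\},$$

where $f$ ranges over the feasible flows in $G$. Let $U(y)$ be the nonempty set of all $u\in W^{1,1}(\Omega;R^k)$ with $\gamma u=y_a$ a.e. on each $A_a$. The following relations are obtained by the minimax method of [20].

**Theorem 3.1.** *We have*

$$M(\varphi,y)=\inf_{u\in U(y)}\int_\Omega\beta(x,\varphi+Du)\,dx, \tag{3.1}$$

$$M_G(\varphi,y)=\min_u\sum\nolimits_ec_e\Big\|u(e^+)-u(e^-)+\int_e\varphi\Big\|. \tag{3.2}$$

*In* (3.2), *$u$ ranges over the $R^k$-valued functions on the nodes which equal $y_a$ at the terminal nodes in $A_a$.*

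Proof. By Fan's minimax theorem [9] and measurable selection,

$$\max_{\sigma\in K_k}\inf_{u\in U(y)}\langle\sigma,\varphi+Du\rangle=\inf_{u\in U(y)}\int_\Omega\beta(x,\varphi+Du)\,dx.$$

The inner infimum on the left is $-\infty$ unless $\langle\sigma,Dv\rangle=0$ for all $v\in U(0)$, that is, unless $\sigma\in\mathcal F_k$. For $\sigma\in\mathcal F_k$, Green's formula gives $\langle\sigma,Du\rangle=\sum_ay_a\cdot d_a(\sigma)$. This proves (3.1). Relation (3.2) is linear programming duality.

**Lemma 3.2.** *Assume* (2.3). *Then $\Gamma$ is the limit of $G_j$ if and only if $M_{G_j}(\varphi,y)\to M(\varphi,y)$ for all $k$, $\varphi$ and $y$.*

Proof. The necessity is clear. Assume that the values converge. Then the pairs $(\sigma_{f_j},d(f_j))$ are bounded, and a weak* limit point $(\sigma,d)$ satisfies $\langle\sigma,\varphi\rangle+\sum y_a\cdot d_a\le M(\varphi,y)$ for all $(\varphi,y)$. By the separation theorem it belongs to the compact convex set $\{(\sigma,d(\sigma));\ \sigma\in\mathcal F_k\}$. This gives (2.4).

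Next evaluate the flows on finitely many pairs $(\varphi,y)$. We obtain compact convex sets in a Euclidean space whose support functions converge, so that the sets converge in the Hausdorff distance. A diagonal argument with a dense sequence of pairs gives (2.5).

We now dualize once more, this time with respect to the network. Let $(\varphi^i,y^i)$ and $(\psi^t,z^t)$ be two finite families of pairs, for $k_i$ and $l_t$ commodities respectively. Put $X=\bigoplus_iR^{k_i}$ and $Y=\bigoplus_tR^{l_t}$. On these spaces let $\|\cdot\|$ be the sum of the functions $\|\cdot\|$ of the components. Note that $\|v\|+\|-v\|$ is a norm. We collect the data into $\varphi$, $\psi$, $y_a\in X$ and $z_a\in Y$. Finally let

$$\omega(x,\theta)=\sum\nolimits_rg_r(x)|p_r\cdot\theta|,\qquad \omega(e)=\int_e\omega(x,\tau)\,ds,$$

where the sum is finite, $0\le g_r\in C(\bar\Omega)$ and $p_r\in R^n$.

**Lemma 3.3.** *Assume that every network $G$ satisfies*

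$$\sum\nolimits_tM_G(\psi^t,z^t)\le\sum\nolimits_iM_G(\varphi^i,y^i)+\sum\nolimits_ec_e\omega(e). \tag{3.3}$$

*Then there is a Lipschitz mapping $F:\bar\Omega\times X\to Y$ such that $F(x,y_a)=z_a$ for $x\in A_a$ and*

$$\Big\|F(x',v')-F(x,v)+\int_e\psi\Big\|\le\Big\|v'-v+\int_e\varphi\Big\|+\omega(e) \tag{3.4}$$

*for all $v,v'\in X$ and all polygonal paths $e$ in $\bar\Omega$ from $x$ to $x'$.*

Proof. Let $\mathcal E$ be the convex set of all mappings $F:\bar\Omega\times X\to Y$ with $F(x,y_a)=z_a$ for $x\in A_a$. For a triple $\alpha=(e,v,v')$, let $E_\alpha(F)$ be the left side of (3.4) minus the right side. This is a convex function of $F$.

Take finitely many triples and numbers $c_\alpha\ge0$. Form the network $G$ in which $\alpha$ is an arc of capacity $c_\alpha$ from the node $(x,v)$ to the node $(x',v')$. The node $(x,v)$ has position $x$, and it is terminal if $x\in A_a$ and $v=y_a$ for some $a$. Using the components of $u(x,v)=v$ in (3.2), we get

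$$\sum\nolimits_iM_G(\varphi^i,y^i)\le\sum\nolimits_\alpha c_\alpha\Big\|v'-v+\int_e\varphi\Big\|.$$

The minimizers in (3.2) for the pairs $(\psi^t,z^t)$ are the components of a mapping from the nodes into $Y$. Extend it to an element $F$ of $\mathcal E$. By (3.3), $\sum c_\alpha E_\alpha(F)\le0$.

It follows that, for each $\varepsilon>0$, some $F\in\mathcal E$ satisfies $E_\alpha(F)<\varepsilon$ for all the chosen triples. Otherwise the convex set

$$\{(b_\alpha);\ \text{there is }F\in\mathcal E\text{ with }b_\alpha\ge E_\alpha(F)\text{ for all }\alpha\}$$

would not meet $\{(b_\alpha);\ b_\alpha<\varepsilon\text{ for all }\alpha\}$. Separating the two sets, we would obtain $c_\alpha\ge0$ with sum $1$ such that $\sum c_\alpha E_\alpha\ge\varepsilon$ on $\mathcal E$.

Fix a point $(x_0,y_a)$ with $x_0\in A_a$, and join it to each $(x,v)$ by one triple in each direction. The inequalities $E_\alpha(F)\le1$ for these two triples confine $F(x,v)$ to a compact set depending only on $(x,v)$. Hence Tychonoff's theorem and the finite intersection property yield $F\in\mathcal E$ with $E_\alpha(F)\le0$ for all triples.

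Since $\Omega$ is a Lipschitz domain, any $x,x'\in\bar\Omega$ are joined in $\bar\Omega$ by a polygonal path of length at most a constant times $|x-x'|$. Applying (3.4) in both directions, we see that $F$ is Lipschitz.

## 4. The first approximation theorem

In this section we choose finite measures $\mu_x$ on the unit sphere such that, for a.e. $x$,

$$\beta(x,P)\le\int\|P\theta\|\,d\mu_x(\theta)\qquad\text{for all }P, \tag{4.1}$$

and such that $\lambda(x,p)=\int|p\cdot\theta|\,d\mu_x(\theta)$ is bounded and measurable in $x$ for each $p$.

One may always take the measure which gives mass $\rho$ to each coordinate vector and to its negative. Indeed, splitting $y$ into its positive and negative parts, we get $|Wy|\le\rho(\|y\|+\|-y\|)$ from (2.1). Moreover $\operatorname{tr}(PW)$ is the sum of $\theta\cdot WP\theta$ over the coordinate vectors $\theta$. A different choice will be used in §5.

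**Lemma 4.1.** *Assume that $\Gamma(x)$ satisfies* (2.2) *for a.e. $x$. If* (3.3) *holds for every network, then*

$$\sum\nolimits_tM(\psi^t,z^t)\le\sum\nolimits_iM(\varphi^i,y^i)+\sum\nolimits_r\int_\Omega g_r\lambda(x,p_r)\,dx.$$

Proof. Let $F$ be as in Lemma 3.3, and let $F_\varepsilon$ be its mollification with respect to $v$ alone. Then $F_\varepsilon$ is Lipschitz and satisfies (3.4), $D_vF_\varepsilon$ is continuous, and $F_\varepsilon-F=O(\varepsilon)$ uniformly. Take $u=(u^i)$ with $u^i\in U(y^i)$ and put

$$w(x)=F_\varepsilon(x,u(x)),\qquad L(x)=D_vF_\varepsilon(x,u(x)).$$

Then $w\in W^{1,1}(\Omega;Y)$ and $\gamma w=z_a+O(\varepsilon)$ a.e. on $A_a$. Applying (3.4) to constant paths, we get $\|L(x)v\|\le\|v\|$. Hence the blocks $L_{ti}$ of $L$ satisfy

$$\sum\nolimits_t\|L_{ti}(x)v\|\le\|v\|\qquad\text{for all }i\text{ and }v\in R^{k_i}. \tag{4.2}$$

Put $Q=\psi+Dw-L(\varphi+Du)$. We claim that, for a.e. $x$,

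$$\|Q(x)\theta\|\le\omega(x,\theta)\qquad\text{for all }\theta\in R^n. \tag{4.3}$$

It suffices to treat one $\theta$ at a time from a countable dense set. At a.e. $x$ the functions $u$ and $w$ have the directional derivatives $Du(x)\theta$ and $Dw(x)\theta$. Let $e$ be the segment from such an $x$ to $x'=x+h\theta$, $h>0$, and put $v'=u(x)-\int_e\varphi$. By (3.4),

$$\Big\|F_\varepsilon(x',v')-w(x)+\int_e\psi\Big\|\le h\,\omega(x,\theta)+o(h).$$

Since $u(x')-v'=h(\varphi+Du)\theta+o(h)$, we also have

$$w(x')-F_\varepsilon(x',v')=hL(\varphi+Du)\theta+o(h).$$

Thus the vector in the preceding inequality equals $hQ(x)\theta+o(h)$, and (4.3) follows.

Now let $\sigma^t\in\mathcal F_{l_t}$ be optimal for $(\psi^t,z^t)$. By (2.2) and (4.2), the matrix $\sum_t\sigma^t(x)L_{ti}(x)$ belongs to $\Gamma_{k_i}(x)$ a.e. Using (4.1) and (4.3), we obtain a.e.

$$\begin{aligned}\sum_t\operatorname{tr}\big((\psi^t+Dw^t)\sigma^t\big)&=\sum_i\operatorname{tr}\Big((\varphi^i+Du^i)\sum_t\sigma^tL_{ti}\Big)+\sum_t\operatorname{tr}(Q^t\sigma^t)\\&\le\sum_i\beta(x,\varphi^i+Du^i)+\sum_rg_r(x)\lambda(x,p_r).\end{aligned}$$

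By Green's formula the integral of the left side is $\sum_tM(\psi^t,z^t)+O(\varepsilon)$. We let $\varepsilon\to0$, take the infimum over the $u^i$, and apply (3.1).

**Proposition 4.2.** *Assume that $\Gamma(x)$ satisfies* (2.2) *for a.e. $x$. Then $\Gamma$ is the limit of networks $G_j$ such that*

$$\limsup_j\int g\,dm^p_{G_j}\le\int_\Omega g\,\lambda(x,p)\,dx\qquad\text{for }0\le g\in C(\bar\Omega),\ p\in R^n. \tag{4.4}$$

Proof. Take finitely many pairs $(\varphi^q,y^q)$, for any numbers of commodities, and finitely many pairs $(g_r,p_r)$. Let $\mathcal C$ be the set of all vectors

$$\big((M_G(\varphi^q,y^q))_q,\ (b_r)_r\big),\qquad b_r\ge\int g_r\,dm_G^{p_r},$$

where $G$ ranges over all networks. It is a convex cone, because we may form disjoint unions and multiply all capacities by a constant. We claim that the vector

$$\Big((M(\varphi^q,y^q))_q,\ \Big(\int_\Omega g_r\lambda(x,p_r)\,dx\Big)_r\Big)$$

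lies in the closure of $\mathcal C$. If not, some linear functional is nonnegative on $\mathcal C$ and negative at this vector. Its coefficients at the $b_r$ are nonnegative. Group the other terms according to the signs of their coefficients, and absorb the absolute values of all coefficients into the data by positive homogeneity. We obtain an inequality (3.3) which holds for all networks and contradicts Lemma 4.1. This proves the claim.

A diagonal argument now gives networks $G_j$ for which $M_{G_j}\to M$ and (4.4) hold on countable dense sets of data. We include in these sets $g=1$ with the coordinate vectors $p$, so that the masses of $m_{G_j}$ are bounded. We also include the pairs $(0,\pm y)$, with $y$ running over a basis of $(R^k)^T$. Then for each $k$ the sublinear functions $M_{G_j}$ are uniformly Lipschitz. Hence the convergence and (4.4) hold for all data.

Since $m_G$ is at most the sum of the $m_G^p$ over the coordinate vectors $p$, (4.4) implies (2.3). Lemma 3.2 completes the proof.

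We can now state the first approximation theorem.

**Theorem 4.3.** *Let $\Gamma$ be a field of joint capacities on $\Omega$.*

(1) *$\Gamma$ is a limit of directed networks.*

(2) *$\Gamma$ is a limit of undirected networks if and only if*

(4.5) *$\sum_t\sigma^tL_t\in\mathcal F_k$ whenever $\sigma^t\in\mathcal F_{k_t}$ and the constant matrices $L_t$ satisfy* (1.1).

(3) *If $\Gamma(x)$ satisfies the superposition rule for a.e. $x$, then* (4.5) *holds. If $\Gamma$ is regular and* (4.5) *holds, then $\Gamma(x)$ satisfies the rule for every $x$.*

Proof. Assertion (1) follows from Lemma 2.1 and Proposition 4.2.

(2) Feasible flows in an undirected network are closed under superposition, since

$$\sum\nolimits_tf^t(e)L_ty\le c_e\sum\nolimits_t|L_ty|_\infty\le c_e|y|_\infty.$$

Hence (2.4) and (2.5) imply (4.5).

Conversely assume (4.5). For each $k$ choose a sequence $\{\sigma^{k,q}\}_q$ which is dense in $\mathcal F_k$ in the $L^1$ norm, and let $\Gamma'_k(x)$ be the closure of $\{\sigma^{k,q}(x)\}_q$. Its support function is measurable in $x$, and $\Gamma'_k(x)\subset\Gamma_k(x)$ a.e. Every $\sigma\in\mathcal F_k$ satisfies $\sigma(x)\in\Gamma'_k(x)$ a.e.

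We apply the last fact to the countably many superpositions of the chosen flows with rational matrices. Rational families are dense among those satisfying (1.1). Therefore $\Gamma'(x)$ satisfies the superposition rule outside a null set, on which we put $\Gamma'_k(x)=\{0\}$. Thus $\Gamma'$ is a field with the same feasible flows as $\Gamma$, and Proposition 4.2 applies to it.

(3) The first assertion is evident. For the second, let $W_t\in\Gamma_{k_t}(x_0)$ and let the $L_t$ satisfy (1.1). By Lemma 2.2 and (4.5), $(1-\delta)\sum_tW_tL_t\in\Gamma_k(x)$ for a.e. $x$ near $x_0$. Let $x\to x_0$ and then $\delta\to0$.

REMARK 4.4. The approximating networks may be taken with nodes in distinct positions and with arbitrarily short straight arcs. Subdivide the arcs and merge terminal nodes in the same position. Then move the other nodes slightly into $\Omega$, prolong the arcs accordingly, and put the new vertices in general position. For a fixed network these changes affect $\sigma_f$ and $m_G$ as little as we please in the weak* topology, uniformly in $f$.

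## 5. The second approximation theorem

In this section $n=2$ and all networks are undirected. A network is *plane* if its nodes have distinct positions and its arcs are segments which meet only at common ends.

Every symmetric convex polygon is a sum of segments. Hence, for each $k\times2$ matrix $P$, there are finitely many vectors $q_l$ with $\|Pw\|=\sum_l|q_l\cdot w|$. By approximation, each symmetric compact convex set $Z\subset R^2$ has a representation $h_Z(p)=\int|p\cdot\theta|\,d\mu(\theta)$. For $W\in Z_k^{\max}$ it follows that

$$\operatorname{tr}(PW)\le\sum\nolimits_i\|Pw_i\|\le\sum\nolimits_lh_Z(q_l)=\int\|P\theta\|\,d\mu(\theta). \tag{5.1}$$

Let $G$ be a plane network, $|G|$ the union of its arcs, and $D$ an open disc with $\bar D\subset\Omega$. The components of $D-|G|$ are called faces. A *stream function* of $G$ in $D$ is an $R^k$-valued function $s$ which is constant on each face and whose jump across an arc $e$ has $\ell^1$ norm at most $c_e$.

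Let $J$ be the rotation through a right angle. For each feasible flow $f$ we have $\sigma_f=J\nabla s$ in $D$ with a stream function $s$. Conversely, a stream function which vanishes near $\partial D$, extended by zero, defines a feasible flow in this way.

In the next two lemmas we assume that a regular field $\Gamma$ is the limit of plane networks $G_j$. The components of a stream function satisfy $|\nabla s_i|\le m_{G_j}$. Hence stream functions $s^j$ of $G_j$ with bounded mean values have a subsequence converging in $L^1(D)$, and by (2.3) the limit is Lipschitz on $\bar D$. By (2.5), if $J\nabla s$ is the restriction to $D$ of an element of $\mathcal F_k$, then $s$ is such a limit along the whole sequence.

**Lemma 5.1.** *Let stream functions $s^j$ converge to $s$ in $L^1(D)$, and let $\varepsilon>0$. If $r$ is small, then for each $x\in\bar D$ and all large $j$ there is a circle $C$ with center $x$ and radius in $(r,2r)$ such that $|s^j-s(x)|\le\varepsilon$ on $C\cap D-|G_j|$.*

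Proof. Let $\kappa_j(t)$ be the sum of the capacities at the points of $D$ where the circle of radius $t$ about $x$ crosses $|G_j|$. Except for finitely many $t$, the oscillation of $s^j$ on the part of this circle in $D$, which is connected, is at most $\kappa_j(t)$. For large $j$,

$$\int_r^{2r}\kappa_j(t)\,dt\le m_{G_j}\big(\overline{B(x,2r)}\big)\le5\pi\Lambda r^2.$$

Thus $\kappa_j(t)\le10\pi\Lambda r$ for a set of radii of measure at least $r/2$. The corresponding circles cover a part of $D$ whose area is bounded below independently of $j$. For large $j$, one of them therefore contains a point of $D-|G_j|$ where $|s^j-s|\le r$. Since $s$ is Lipschitz, $|s^j-s(x)|=O(r)$ on that circle, uniformly in $x$.

**Lemma 5.2.** *If stream functions $s^j$ converge to $s$ in $L^1(D;R^k)$, then $J\nabla s(x)\in\Gamma_k(x)$ for a.e. $x\in D$.*

Proof. Fix $x_1\in D$ and $\delta>0$. We may assume $s(x_1)=0$. Take a disc $B$ with center $x_1$ and $\bar B\subset D$. Choose $\zeta\in C_0^\infty(B)$ with $\zeta(x_1)>0$, so small that $J\nabla\zeta\in\mathcal F_1$. Let $\zeta^j\to\zeta$ be stream functions, and let $0<\varepsilon<\zeta(x_1)$.

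Cover $\partial B$ by finitely many discs of small radius $r$ with centers on $\partial B$, and apply Lemma 5.1 to $\zeta^j$ at these centers. Remove from $B$ the closed discs bounded by the resulting circles. The remaining set $B_j$ contains a fixed neighborhood of $x_1$, and $\zeta^j\le\varepsilon$ on $\partial B_j-|G_j|$. Hence $\eta^j=(\zeta^j-\varepsilon)^+\chi_{B_j}$ is a stream function vanishing near $\partial D$. Put

$$\tilde s_i^j=\max\big(-\delta\eta^j,\ \min(s_i^j,\delta\eta^j)\big).$$

The jump of $\tilde s^j_i$ is at most that of $s_i^j$ plus that of $\delta\eta^j$. Therefore $\tilde s^j/(1+k\delta)$ defines a feasible flow in $G_j$.

Near $x_1$ we have $|s_i|<\delta(\zeta-\varepsilon)$, so that $\tilde s^j\to s$ in $L^1$ there. By (2.4), $J\nabla s\in(1+k\delta)\Gamma_k(x)$ a.e. near $x_1$. Since $x_1$ and $\delta$ are arbitrary, the lemma follows.

We give the faces of a plane network $G$ in $D$ the shortest path distance, in which a step between two faces across an arc $e$ has length $c_e$. Let $x_1,\dots,x_N$ be distinct points of $\partial D-|G|$ in cyclic order, with indices taken modulo $N$. Let $s_i$ be the distance from the face adjacent to $x_i$. Each $s_i$ is a scalar stream function.

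**Lemma 5.3.** *The mapping $\big((s_i-s_{i-1})/4\big)_{i=1}^N$ is a stream function.*

Proof. Let $E,E'$ be faces adjacent across $e$, and put $\Delta_i=s_i(E)-s_i(E')$. Then $|\Delta_i|\le c_e$. Suppose that there are indices $a,b,a',b'$ in cyclic order with

$$\max(\Delta_a,\Delta_{a'})<\min(\Delta_b,\Delta_{b'}).$$

Shortest chains of faces from $E$ to $x_a$ and to $x_{a'}$ give a curve in $D$ joining these two points. Similarly, shortest chains from $E'$ give a curve joining $x_b$ and $x_{b'}$. The curves meet. Hence two of the chains, say those to $x_a$ and $x_b$, have a face in common. Exchanging their final parts, we get

$$s_a(E')+s_b(E)\le s_a(E)+s_b(E').$$

This says $\Delta_b\le\Delta_a$, a contradiction. Thus the cyclic sequence $(\Delta_i)$ crosses almost every level at most twice, and $\sum_i|\Delta_i-\Delta_{i-1}|\le4c_e$.

We now obtain the second approximation theorem.

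**Theorem 5.4.** *Let $n=2$ and let $\Gamma$ be a field of joint capacities.*

(1) *Assume that the terminals are closed and that, for a.e. $x$, $\Gamma_1(x)$ is symmetric and $\Gamma(x)=\Gamma_1(x)^{\max}$. Then $\Gamma$ is a limit of plane undirected networks.*

(2) *If $\Gamma$ is regular and is a limit of plane undirected networks, then $\Gamma_1(x)$ is symmetric and $\Gamma(x)=\Gamma_1(x)^{\max}$ for every $x$.*

Proof. (1) By (5.1) we may apply Proposition 4.2 with $\lambda(x,p)=h_{\Gamma_1(x)}(p)$. Let $G_j$ be the resulting networks. We form plane networks $G'_j$ by placing one node at every vertex and every crossing of the arcs, and adding the capacities of overlapping segments. A node of $G'_j$ is terminal if a terminal node of $G_j$ has the same position.

This operation does not change $m_{G_j}$ or $m^p_{G_j}$. Each feasible flow in $G_j$ induces one in $G'_j$ with the same $\sigma_f$ and $d_a(f)$. Hence (2.3) and (2.5) hold for $G'_j$.

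To prove (2.4), let $f_j$ be feasible in $G'_j$, and pass to a subsequence with $\sigma_{f_j}\to\sigma$. We have $\sum_i|p\cdot\sigma_{f_j,i}|\le m^p_{G_j}$. By (4.4),

$$\sum\nolimits_i|p\cdot\sigma_i|\le h_{\Gamma_1(x)}(p)\,dx$$

for every $p$, so that $\sigma\in K_k$. If $u\in C^1(R^2;R^k)$ equals $y_a$ on each $A_a$, then $\langle\sigma_{f_j},Du\rangle=\sum_ay_a\cdot d_a(f_j)$. Taking $u$ with support in $R^2-A$, we see that $\sigma\in\mathcal F_k$. Since the $A_a$ are disjoint compact sets, such a function $u$ exists for every $y$. Hence $d_a(f_j)\to d_a(\sigma)$.

(2) Let the point in question be $0$, and put $Z=\Gamma_1(0)$. By Theorem 4.3, $\Gamma(0)$ satisfies the superposition rule. Thus $Z$ is symmetric and $\Gamma_k(0)\subset Z_k^{\max}$.

Put $h(z)=h_Z(Jz)$. Choose a symmetric set of unit vectors $\theta_1,\dots,\theta_N$, in cyclic order, at which $h$ is differentiable and whose rays meet $\bigcup_j|G_j|$ in countable sets. Only countably many directions are excluded.

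Given $\delta>0$, let $D=B(0,r)$ be so small that the conclusion of Lemma 2.2 holds on $D$ for $k=1$, and that $\Gamma_k(x)\subset(1+\delta)\Gamma_k(0)$ on $D$ for $k=1,N$. We choose $r$ so that the points $x_i=r\theta_i$ lie on no $|G_j|$.

Let $s_i^j$ be the distance functions of Lemma 5.3 for $G_j$, with their mean values subtracted. Along a subsequence they converge in $L^1(D)$ to Lipschitz functions $s_i$. By Lemmas 5.2 and 5.3,

$$J\nabla s_i\in(1+\delta)Z,\qquad \big(J\nabla(s_i-s_{i-1})/4\big)_i\in(1+\delta)\Gamma_N(0)\qquad\text{a.e. in }D. \tag{5.2}$$

We claim that

$$(1-\delta)\,h(x-x_i)\le s_i(x)-s_i(x_i)\le(1+\delta)\,h(x-x_i)\qquad\text{for }x\in D. \tag{5.3}$$

The second inequality follows from (5.2). To prove the first, let $\xi\in Z$ and $\zeta(x)=(1-\delta)\,\xi\cdot Jx$. By the choice of $D$ there are stream functions $\zeta^j\to\zeta$. By continuity we may assume that $x$ lies on no $|G_j|$.

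Apply Lemma 5.1 to $(s_i^j,\zeta^j)/2$ at $x$ and at $x_i$. A shortest chain of faces from $x$ to $x_i$ gives a curve which meets the two circles, at points $x'$ and then $x''$. We may draw it so that these points lie off $|G_j|$. The length of the chain between them equals $s_i^j(x')-s_i^j(x'')$, and it is at least $\zeta^j(x')-\zeta^j(x'')$. Since $\varepsilon$ in Lemma 5.1 is arbitrary,

$$s_i(x)-s_i(x_i)\ge\zeta(x)-\zeta(x_i).$$

Taking the maximum over $\xi$, we obtain (5.3).

Now let $\delta\to0$. By (5.3), the functions $(s_i(rz)-s_i(x_i))/r$ converge uniformly on the unit disc to $h(z-\theta_i)$. Their gradients converge weakly*. Hence (5.2) gives

$$\big(J(\nabla h(z-\theta_i)-\nabla h(z-\theta_{i-1}))/4\big)_i\in\Gamma_N(0)\qquad\text{for a.e. }|z|<1.$$

The subdifferential of $h$ is continuous at $-\theta_i$, so we may let $z\to0$. We find that

$$W^0=(w_i^0)_i=\big((\xi_i-\xi_{i-1})/4\big)_i\in\Gamma_N(0),$$

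where $\xi_i=J\nabla h(-\theta_i)$ is the point of $Z$ with outer normal $-J\theta_i$. The set of the $\xi_i$ is symmetric. Therefore $\sum_i|q\cdot w_i^0|\ge\max_iq\cdot\xi_i$ for every $q$.

Let $P$ be a $k\times2$ matrix, with vectors $q_l$ as in (5.1). Let $L$ be the $N\times k$ matrix whose $i$-th row is a signed coordinate vector having scalar product $\|Pw_i^0\|$ with $Pw_i^0$. Then $W^0L\in\Gamma_k(0)$, and

$$\beta(0,P)\ge\operatorname{tr}(PW^0L)=\sum\nolimits_l\sum\nolimits_i|q_l\cdot w_i^0|\ge\sum\nolimits_l\max\nolimits_iq_l\cdot\xi_i.$$

As the $\theta_i$ become dense, the right side tends to $\sum_lh_Z(q_l)$. By (5.1) we conclude that $\Gamma_k(0)\supset Z_k^{\max}$.

## 6. Max-flow min-cut theorems and Grothendieck's constant

For $I\subset T$, put $\operatorname{cap}(I)=M(0,\chi_I)$. This is the maximal flow of one commodity into the terminals in $I$ from the other terminals. If $\Gamma_1(x)$ is continuous, then by [20; Theorem 5.6 and Remark 5.7]

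$$\operatorname{cap}(I)=\inf_S\int_{\Omega\cap\partial^*S}\beta(x,-\nu)\,dH_{n-1}.$$

Here $S$ ranges over the sets of finite perimeter with $\gamma\chi_S=\chi_I(a)$ a.e. on each $A_a$, and $\nu$ is the outer normal to $S$.

Let $H$ be a graph on $T$ with $k$ edges, and let $r_{ab}\ge0$ be a demand for each edge $ab$. Let $\kappa(H)$ be the least number with the following property: in every finite undirected graph with terminals $T$, if no cut has less capacity than the demand it separates, then the demands $r_{ab}/\kappa(H)$ can be routed simultaneously.

By the theorems of Hu and Papernov, $\kappa(H)=1$ if $H$ is a union of two stars, the complete graph on four nodes, or the cycle of length five [23; Chaps. 71 and 72]. In general $\kappa(H)=O(\log(k+1))$ [18].

**Theorem 6.1.** *Assume* (4.5). *If for each $I\subset T$ the sum of the demands separated by $I$ is at most $\operatorname{cap}(I)$, then there is $\sigma\in\mathcal F_k$ whose commodity $ab$ carries the net flux $r_{ab}/\kappa(H)$ from $A_a$ to $A_b$ and has zero net flux through every other terminal.*

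Proof. Let $G_j$ be the undirected networks of Theorem 4.3, and contract the terminal nodes in each $A_a$ to one node. The minimal capacity of a cut between $I$ and $T-I$ is $M_{G_j}(0,\chi_I)$, which tends to $\operatorname{cap}(I)$. Hence, for each $\varepsilon>0$ and large $j$, the demands $(1-\varepsilon)r_{ab}/\kappa(H)$ can be routed in $G_j$. We apply (2.4), and then let $\varepsilon\to0$ using the compactness of $\mathcal F_k$.

Finally we examine how far $\Gamma_1$ determines a joint capacity satisfying the superposition rule. For a symmetric compact convex set $Z\subset R^n$, let $Z_k^{\min}$ be the closure of the set of all products $\Xi L$ such that the columns of $\Xi$ belong to $Z$ and

$$|Ly|_1\le|y|_\infty\qquad\text{for all }y\in R^k. \tag{6.1}$$

**Lemma 6.2.** *$Z^{\min}$ is the smallest joint capacity with $\Gamma_1=Z$ which satisfies the superposition rule. Moreover $Z_k^{\max}\subset\sqrt n\,Z_k^{\min}$ for every $k$.*

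Proof. The product $\Xi L$ is a superposition of the columns of $\Xi$. Hence it belongs to every joint capacity of the stated kind, and in particular to $Z^{\max}$. A superposition $\sum_t\Xi_tL'_tL_t$ of such products is again of this form: juxtapose the $\Xi_t$ and stack the $L'_tL_t$. This proves the first assertion.

For the second we may assume, by approximation within the span of $Z$, that $Z$ is a polytope with nonempty interior. Let the columns of $\Xi$ be its vertices. Then $\Xi$ is a quotient map from a finite-dimensional $\ell^1$ space onto $R^n$ with unit ball $Z$.

By the theorem of Kadec and Snobar [15], an $n$-dimensional subspace of a normed space is the range of a projection of norm at most $\sqrt n$. Applying this to the range of the adjoint of $\Xi$, we get a right inverse $V$ of $\Xi$ of norm at most $\sqrt n$. If $W\in Z_k^{\max}$, then $W=\Xi(VW)$ and $VW/\sqrt n$ satisfies (6.1).

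Grothendieck's constant of order $n$ is

$$K_G(n)=\sup\sum\nolimits_{t,i}L_{ti}\,\xi_t\cdot p_i,$$

where $L$ ranges over the matrices of all sizes satisfying (6.1), and $\xi_t,p_i$ range over the unit ball of $R^n$. By Krivine [17], $\sqrt2=K_G(2)\le K_G(n)<1.79$.

Let $a_n$ be the mean of $|\theta_1|$ over the unit sphere, so that $a_n\le n^{-1/2}$. The maximal total density of a joint capacity is

$$\Theta(\Gamma)=\sup\{\textstyle\sum_i|w_i|;\ W\in\Gamma_k,\ k\ge1\}.$$

**Theorem 6.3.** *Let $\Gamma$ be a regular field which is a limit of undirected networks, and assume that $\Gamma_1(x)$ is the ball of radius $c(x)$ about $0$. Then*

$$K_G(n)\le\Theta(\Gamma(x))/c(x)\le1/a_n\qquad\text{for every }x\in\Omega.$$

*Every value in this interval is attained by a constant field of this kind.*

Proof. Let $Z$ be the unit ball. The $i$-th column of $\Xi L$ has length $\max_{|p_i|\le1}\sum_tL_{ti}\,\xi_t\cdot p_i$. Hence $\Theta(Z^{\min})=K_G(n)$.

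If $W\in Z_k^{\max}$, we average $\sum_i|\theta\cdot w_i|\le1$ over the sphere and get $\sum_i|w_i|\le1/a_n$. Conversely, choose a probability measure $\sum_ib_i\delta_{\theta_i}$ on the sphere such that $\sum_ib_i|p\cdot\theta_i|\le a_n+\varepsilon$ for all unit vectors $p$. The matrix with columns $b_i\theta_i/(a_n+\varepsilon)$ belongs to $Z^{\max}$. Hence $\Theta(Z^{\max})=1/a_n$.

The inequalities now follow from Theorem 4.3 and Lemma 6.2. The joint capacities $(1-b)Z^{\min}+bZ^{\max}$, $0\le b\le1$, satisfy the superposition rule, so they are limits of undirected networks. Their maximal total density is Lipschitz in $b$, with constant at most $2/a_n$. It therefore takes every value in the interval.

REMARK 6.4. For (1.2) the ratio in Theorem 6.3 equals $1$, which lies outside the interval. The theorem also shows that the factor $\sqrt n$ in Lemma 6.2 cannot be replaced by $\sqrt n/1.79$. For $n=2$ the interval is $[\sqrt2,\pi/2]$, and by Theorem 5.4 plane networks give only its upper end.

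REMARK 6.5. We always have $Z_2^{\min}=Z_2^{\max}$, since $(w_1,w_2)$ is a superposition of $w_1+w_2$ and $w_1-w_2$. For three commodities the two sets can differ.

Let $w_1,w_2,w_3$ be unit vectors in $R^2$ with sum $0$, and let $Z$ be the hexagon with vertices $\pm2w_i$. Then $W=(w_1,w_2,w_3)\in Z_3^{\max}$ and $\operatorname{tr}(W^{T}W)=3$. Put $y_0=(1,1,1)$, and let $y_i$ have the entry $1$ in the $i$-th place and $-1$ elsewhere. Then

$$W^{T}(2w_1)=(2,-1,-1)=(3y_1-3y_2-3y_3-y_0)/4,$$

and similarly for the other vertices. Applying (6.1) to $y_0,\dots,y_3$, we get $\operatorname{tr}(W^{T}W')\le5/2$ for all $W'\in Z_3^{\min}$. Hence $W\notin Z_3^{\min}$.
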